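# Ergodic Stochastic Optimization Without Ergodic Limits: Route Selection in Parallel Relay Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees of ergodic stochastic optimization (ESO) concern limits of time averages. We ask what these averages do when several operating points are optimal. We answer for a saturated source that reaches its destination over disjoint relay routes, with one link active per slot. Assume a small constant step size, that no optimal route starts at its optimal multiplier, and that the gains have bounded densities, lie in a compact subset of $(0,\infty)$, and do not affect the choice of link. Then the optimal routes with the most hops take all but a vanishing fraction of the traffic. If there are at least two of them, their shares almost surely have no limit. The shares do converge in distribution, and almost surely in logarithmic average, to an explicit law that is uniform for identical routes. Without fading, the limit fails for almost every initialization when the routes are identical and their reciprocal link rates are rationally independent. Hence the existence of ergodic limits asserted in the original analysis of ESO fails, already for a linear program with four variables.**

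***Index Terms*—Backpressure, dual subgradient methods, ergodic limits, relay networks, renewal theory, stochastic optimization.**

## I. Introduction

This paper studies the time averages $\bar{\mathbf x}(t)$ produced by the ESO algorithm of Ribeiro [1], which is stochastic subgradient descent on a dual function with a constant step size $\epsilon$. The guarantees of ESO say that $\lim_t\bar{\mathbf x}(t)$ is feasible and nearly optimal. When many operating points are optimal, they do not say which one is delivered. We determine this for a class of parallel relay networks. The answer can be that none is: the averages wander over a face of the optimal set forever, following an explicit law.

### A. Motivation and Context

ESO is designed for Lagrangians that are not strictly concave, and routing is the example given in [1]. Routing problems often have many solutions, and the choice among them determines how much work each relay does. In [1], the limit of $\bar{\mathbf x}(t)$ is asserted to exist because the multipliers form a time-homogeneous Markov chain. Section IV-A of that paper then allows the limit to differ between sample paths, leaving open whether it does.

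Other analyses avoid the question. With decreasing step sizes, weighted primal averages approach the solution set [2]. With constant step sizes, their infeasibility and suboptimality are bounded [3]. Neely [4] proves almost sure bounds on upper limits of time averages, and notes that the Harris recurrence conditions that would give actual limits are hard to check. Our results are consistent with all of these bounds. They also apply to backpressure [5] with a saturated source, since backlogs are scaled multipliers [6].

Approaching a solution set without converging to a point is known for Frank–Wolfe on specially constructed objectives [7]. It is also known for fictitious play in zero-sum games in which one player's equilibria are fully mixed and have positive measure [8]. Neither result identifies a limit law. The closest results in form concern interval maps with several neutral fixed points, whose time averages can fill a simplex while converging in distribution to a generalized arcsine law [9].

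Under the assumptions in the abstract, this paper contributes: (i) a rule that says which optimal routes ESO keeps; (ii) the limit law of their shares; and (iii) an almost sure logarithmic limit that replaces the missing ergodic limit.

Several ingredients are borrowed. The interleaving of running minima in Lemma 2 is familiar from the theory of the Gittins index [10], and the resulting record dynamics from extremal and priority models [11], [12]. Lemma 3 adapts the least action principle for sandpiles [13]. The monotonicity used in Lemma 4 is a standard property of hitting times [14]. The covariance argument in Section IV-A follows almost sure limit theorems for extremes [15].

### B. Organization and Results

Section II defines the network and states the results, Theorem 1 with fading and Theorem 2 without. Section III reduces ESO to independent single-route runs. It states that the time such a run needs to reach a small dual gap is asymptotically exponential (Theorem 3, proved in the Appendix), and derives the selection rule. Section III-A treats static channels. Section IV obtains the limit law and Section IV-A its almost sure version. Section V concludes.

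*Notation:* Convergence in distribution is written $\Rightarrow$. Parentheses, as in $\boldsymbol\lambda(t)$, refer to network time. Brackets, as in $\boldsymbol\lambda_i[k]$, count only the slots given to route $i$. The constant $C$ may change between occurrences.

## II. ESO in Parallel Relay Networks

A source with unlimited data reaches a destination over $n$ disjoint routes. Route $i$ has $d_i\ge1$ relays and links $j=0,\dots,d_i$ with nominal rates $r_{ij}>0$. One link is active per slot. If it is link $(i,j)$, it carries $r_{ij}h_{ij}(t)$ units of data.

The gain vectors $\mathbf h(t)$ are i.i.d. in time. Each gain has mean 1 and lies in $[h_-,h_+]\subset(0,\infty)$. We assume that gains do not affect the choice of link: either all links have the same gain, or the gains are revealed after the choice. Throughput maximization is the linear program

$$
\begin{aligned}
P=\max\ &\sum_i x_{i0}\\
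\text{s.t. }& x_{ij}\ge x_{i,j-1}\quad(1\le j\le d_i),\\
&\mathbf x\in\mathcal X:=\Big\{\mathbf x\ge\mathbf 0:\sum_{i,j}x_{ij}/r_{ij}\le1\Big\}.
\end{aligned}\tag{1}
$$

Used alone, route $i$ has throughput $\gamma_i:=(\sum_j1/r_{ij})^{-1}$. Feasibility implies $\sum_ix_{i0}/\gamma_i\le1$, so $P=\max_i\gamma_i$. Call route $i$ *optimal* if $\gamma_i=P$. For a probability vector $\boldsymbol\theta$, let $\mathbf x(\boldsymbol\theta)$ have entries $x_{ij}=\gamma_i\theta_i$. The solutions of (1) are the points $\mathbf x(\boldsymbol\theta)$ with $\boldsymbol\theta$ supported on optimal routes.

Attach a multiplier $\lambda_{ij}\ge0$ to the constraint at relay $j$ of route $i$, and set $\lambda_{i0}:=1$ and $\lambda_{i,d_i+1}:=0$. The link weights and the dual function are

$$
w_{ij}=r_{ij}(\lambda_{ij}-\lambda_{i,j+1}),\qquad g(\boldsymbol\lambda)=\max_i g_i(\boldsymbol\lambda_i),\qquad g_i(\boldsymbol\lambda_i):=\max_jw_{ij}.\tag{2}
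$$

Since $\sum_jw_{ij}/r_{ij}=1$, we have $g_i\ge\gamma_i$. Equality holds only at the point $\boldsymbol\lambda_i^*$ where all weights of the route equal $\gamma_i$. In slots $t=0,1,\dots$, ESO repeats the following steps.

**(S1) Primal iteration.** Activate the link of largest weight, breaking ties by the lexicographic order of $(i,j)$. Set $x_{ij}(t)=r_{ij}h_{ij}(t)$ for this link and $x_{ij}(t)=0$ for the others.

**(S2) Stochastic subgradient.** Set $\hat s_{ij}(t)=x_{ij}(t)-x_{i,j-1}(t)$ for $1\le j\le d_i$.

**(S3) Dual iteration.** Set $\boldsymbol\lambda(t+1)=[\boldsymbol\lambda(t)-\epsilon\hat{\mathbf s}(t)]^+$.

Throughout we assume

$$
0<\epsilon\le\frac{\min_i\gamma_i}{h_+r_{\max}^2},\qquad r_{\max}:=\max_{i,j}r_{ij}.\tag{3}
$$

Write $\bar{\mathbf x}(t)=(1/t)\sum_{u<t}\mathbf x(u)$. Let $T_i(t)$ be the number of the first $t$ slots given to route $i$, and let $\theta_i(t)=T_i(t)/t$ be its share.

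Let $d^*$ be the largest number of relays on an optimal route. The optimal routes with $d^*$ relays form the set $\mathcal L$ of *leading* routes. With independent unit exponentials $E_i$, define

$$
\Theta_i=\frac{R_iE_i}{\sum_{l\in\mathcal L}R_lE_l}\quad(i\in\mathcal L),\qquad R_i:=\prod_{j=0}^{d_i}r_{ij},\tag{4}
$$

and $\Theta_i=0$ for $i\notin\mathcal L$.

**Theorem 1:** Suppose that (3) holds, that each gain has a bounded density, and that $\boldsymbol\lambda_i(0)\ne\boldsymbol\lambda_i^*$ for every optimal route. The choice $\boldsymbol\lambda(0)=\mathbf 0$ is allowed.

i) **Route selection.** Almost surely, nonoptimal routes are served finitely often, and every optimal route satisfies
$$T_i(t)=t^{d_i/d^*+o(1)}.\tag{5}$$

ii) **Limit law.** $\boldsymbol\theta(t)\Rightarrow\boldsymbol\Theta$ and $\bar{\mathbf x}(t)\Rightarrow\mathbf x(\boldsymbol\Theta)$.

iii) **Almost sure behavior.** Almost surely, for every continuous $F$,
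$$\lim_{t\to\infty}\frac1{\log t}\sum_{u=1}^t\frac{F(\bar{\mathbf x}(u))}{u}=\mathbb E\,F(\mathbf x(\boldsymbol\Theta)),\tag{6}$$
and the limit points of $\bar{\mathbf x}(t)$ are exactly the $\mathbf x(\boldsymbol\theta)$ with $\boldsymbol\theta$ supported on $\mathcal L$. The ergodic limit therefore exists with probability 1 if $|\mathcal L|=1$ and with probability 0 otherwise.

The law (4) does not depend on the step size, the initialization, or the fading distributions. In particular, reducing $\epsilon$ does not reduce the oscillation. By bounded convergence the ensemble average $\mathbb E\,\bar{\mathbf x}(t)$ does converge, so an analysis in expectation cannot detect the failure.

Randomness is not needed for the limit to fail.

**Theorem 2:** Let all gains equal 1, and let (3) hold with $h_+=1$. Consider $n\ge2$ identical routes with rates $r_0,\dots,r_d$ whose reciprocals are linearly independent over $\mathbb Q$.

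i) For Lebesgue almost every $\boldsymbol\lambda(0)\ge\mathbf 0$, every route has $\liminf_t\theta_i(t)=0$ and $\limsup_t\theta_i(t)=1$.

ii) Let $d=1$, so that $\lambda_i^*=\lambda^*:=r_0/(r_0+r_1)$, and let $\boldsymbol\lambda(0)=\mathbf 0$. If $\lambda^*/\epsilon\notin r_0\mathbb Z+r_1\mathbb Z$, which excludes only countably many step sizes, then $\bar{\mathbf x}(t)$ does not converge.

*Remark 1:* With static channels, (1) is an instance of [1, eq. (1)]. Take flow conservation as $\mathbf f_2$ and $\mathbf f_1\equiv2r_{\max}\mathbf 1$, whose multipliers stay at zero if started there. Strict feasibility holds, and (S1)–(S3) is the algorithm of [1].

With fading, the state also scales the objective, as is allowed in [4]. If the gain $h$ is common and all routes are optimal, this case too embeds exactly in [1]. Write $\hat{\mathbf s}=\mathbf B\mathbf x$, let $\mathcal U$ be the convex hull of the single-link vectors $r_{ij}\mathbf e_{ij}$, and put $c=h_-/2$. Use the ergodic variable $(\mathbf u,\ \xi\mathbf 1-c\mathbf B\mathbf u,\ \xi\mathbf 1+c\mathbf B\mathbf u)$ with $\mathbf u\in\mathcal U$ and $\xi\in[-1,0]$, together with

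$$f_0=\Lambda\xi,\qquad f_2\equiv1,\qquad \mathbf f_1(\mathbf p;h)=\big(2r_{\max}\mathbf 1,\ (h-c)\mathbf B\mathbf p,\ -(h-c)\mathbf B\mathbf p\big),\quad\mathbf p\in\mathcal U.$$

Strict feasibility holds at $\xi=-1$ with $\mathbf B\mathbf u=\mathbf B\mathbf p=\mathbf 0$. Choose $A>\sup_t\|\boldsymbol\lambda(t)-\boldsymbol\lambda^*\|_\infty$, which Lemma 1 bounds deterministically, and $\Lambda>2A\sum_id_i$. Suppose that the multipliers of $\mathbf f_1$ equal

$$\big(\mathbf 0,\ A\mathbf 1+\boldsymbol\lambda(t)-\boldsymbol\lambda^*,\ A\mathbf 1-\boldsymbol\lambda(t)+\boldsymbol\lambda^*\big).$$

Then the primal step of [1] selects $\xi=0$ and puts both $\mathbf u$ and $\mathbf p$ on the link chosen in (S1), and the dual step preserves this form. The time average of $\mathbf u$ thus obeys Theorem 1.

*Remark 2:* The proofs rely on the weights of idle routes being frozen. We make no claim when independent gains are observed before scheduling, when the source has a fluctuating multiplier, or when step sizes decrease. If all amounts are multiples of one packet size, Lemma 1 makes the chain finite and the limit exists.

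### A. Example: Diamond and Three-Route Networks

In the symmetric diamond network, two identical routes have one relay each. Under Theorem 1, the fraction of all traffic carried so far by the first relay is asymptotically uniform on $[0,1]$. Almost surely, it falls below $1\%$ and rises above $99\%$ infinitely often, although all backlogs stay bounded.

For a static instance, take $r_0=1$ and $r_1=\log_23$, the capacities at signal to noise ratios 1 and 2. Use $\epsilon=0.1$ and start with empty relays. Condition (3) holds, and $10/(1+r_1)\notin\mathbb Z+r_1\mathbb Z$ because $r_1$ is transcendental. By Theorem 2, the ergodic limit does not exist.

Finally, take three routes with rates $(2,2)$, $(3,3,3)$ and $(2,4,4)$. All have throughput 1. Under Theorem 1, the shortest route receives only $t^{1/2+o(1)}$ slots, and the share of the second has limiting distribution function $32\theta/(27+5\theta)$.

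## III. Best Dual Values and Route Selection

The proofs rest on three observations.

**(A1)** ESO interleaves independent single-route runs so that their best dual values decrease together.

**(A2)** A route with $d$ relays reaches dual gap $\epsilon\delta$ when $d+1$ independent random walks first come within a distance of order $\delta$ of each other.

**(A3)** This waiting time is nearly exponential, with mean of order $\delta^{-d}$. Longer routes therefore need more slots, and the ratios between equally long routes do not concentrate.

Give each link its own i.i.d. sequence of gains $h_{ij}[1],h_{ij}[2],\dots$, to be used at its successive activations. This does not change the law of the process, because only one link is active and it is determined by the past. Let $\boldsymbol\lambda_i[k]$ be the multipliers obtained by running (S1)–(S3) on route $i$ alone. These *solo sequences* are independent Markov chains, and $\boldsymbol\lambda_i(t)=\boldsymbol\lambda_i[T_i(t)]$.

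**Lemma 1:** The projection in (S3) never acts. Each $\boldsymbol\lambda_i(0)$ lies in a compact set $\mathcal B_i$ that no solo sequence can leave. Moreover, $\bar{\mathbf x}(t)-\mathbf x(\boldsymbol\theta(t))\to\mathbf 0$ almost surely.

*Proof:* The multiplier $\lambda_{ij}$ decreases only when link $(i,j)$ is active. In that case $w_{ij}\ge\gamma_i$, so $\lambda_{ij}\ge\gamma_i/r_{ij}\ge\epsilon h_+r_{ij}$ by (3). This proves the first claim.

A step with gain $h$ changes $\|\boldsymbol\lambda_i-\boldsymbol\lambda_i^*\|^2$ by at most $-2\epsilon h(g_i-\gamma_i)+2\epsilon^2h^2r_{\max}^2$. As a function of $\boldsymbol\lambda_i-\boldsymbol\lambda_i^*$, the gap $g_i-\gamma_i$ is continuous, positively homogeneous and positive away from zero. Hence the distance to $\boldsymbol\lambda_i^*$ can grow only inside a fixed ball, and by a bounded amount. Take for $\mathcal B_i$ the nonnegative part of a large ball around $\boldsymbol\lambda_i^*$.

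It follows that the total amounts carried by the links of one route differ by $O(1)$. By the law of large numbers, the amount on link $(i,j)$ is $r_{ij}$ times its number of activations, up to $o(t)$. Divide by $r_{ij}$ and sum over $j$ to obtain the last claim. ■

Define the normalized gap and the time a solo sequence needs to bring it down to $\delta>0$:

$$
\phi_i(\boldsymbol\lambda_i):=\frac{g_i(\boldsymbol\lambda_i)-P}{\epsilon},\qquad \tau_i(\delta):=\min\{k\ge0:\phi_i(\boldsymbol\lambda_i[k])\le\delta\}.\tag{7}
$$

**Lemma 2:** If all $\tau_i(\delta)$ are finite, then at time $\sigma(\delta):=\sum_i\tau_i(\delta)$ we have $T_i=\tau_i(\delta)$ for every $i$.

*Proof:* Suppose that $T_i\le\tau_i(\delta)$ for all $i$, with at least one strict inequality. Some route then has gap above $\delta$. The route served next has the largest gap, so it has not reached its own $\tau_i(\delta)$. The inequalities thus persist until all are equalities. ■

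To formalize (A2), fix an optimal route and drop its index. Define offsets by $z_0=0$ and $\lambda_j[0]=\lambda_j^*+\epsilon(z_{j-1}-z_j)$, and define the increasing walks

$$S_j(k)=z_j+r_j(h_j[1]+\dots+h_j[k]),\qquad j=0,\dots,d.$$

For $\mathbf s=(s_0,\dots,s_d)$, let $(\Delta\mathbf s)_j=\sum_{l:|l-j|=1}(s_l-s_j)$. Once each link $j$ has been activated $k_j$ times, we have $\lambda_j=\lambda_j^*+\epsilon(S_{j-1}(k_{j-1})-S_j(k_j))$. Therefore

$$
w_j=\gamma+\epsilon r_j(\Delta\mathbf S(\mathbf k))_j,\qquad\mathbf S(\mathbf k):=(S_0(k_0),\dots,S_d(k_d)).\tag{8}
$$

Call a vector $\mathbf k$ of nonnegative integers *$\delta$-balanced* if $r_j(\Delta\mathbf S(\mathbf k))_j\le\delta$ for all $j$. Equivalently,

$$
\big(S_j(k_j)-S_0(k_0)\big)_{j=1}^d\in\delta\mathcal K,\qquad\mathcal K:=\{\mathbf y\in\mathbb R^d:r_j(\Delta(0,\mathbf y))_j\le1,\ 0\le j\le d\}.\tag{9}
$$

**Lemma 3:** If a $\delta$-balanced vector exists, then $\tau(\delta)<\infty$, and the activation counts at time $\tau(\delta)$ form the componentwise smallest such vector. The set $\mathcal K$ is a simplex of volume $\gamma^{-d}/d!$ with the origin in its interior.

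*Proof:* Let $\mathbf k$ be balanced, and suppose that the current counts $\mathbf k'\le\mathbf k$ are not. By (8), the link $j$ activated next has $r_j(\Delta\mathbf S(\mathbf k'))_j>\delta$. If $k'_j=k_j$, monotonicity of the walks would give $(\Delta\mathbf S(\mathbf k'))_j\le(\Delta\mathbf S(\mathbf k))_j$, a contradiction. The counts therefore stay below $\mathbf k$ until they are balanced.

The slacks $v_j=1/r_j-(\Delta(0,\mathbf y))_j$ sum to $1/\gamma$ and are positive at $\mathbf y=\mathbf 0$. The map $\mathbf y\mapsto(v_1,\dots,v_d)$ is affine. Its linear part is a product of two triangular difference matrices, so it has determinant $\pm1$. It maps $\mathcal K$ onto $\{\mathbf v\ge\mathbf 0:\sum_{j\ge1}v_j\le1/\gamma\}$. ■

Lemma 3 removes the scheduling rule from the problem and leads to (A3).

**Theorem 3:** Suppose that (3) holds and the gains have bounded densities. Let route $i$ be optimal, and put $\kappa_i:=\gamma_i^{1-d_i}/(d_i!\,R_i)$. There is a constant $C$ such that

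$$
\big|\Pr[\tau_i(\delta)>k]-e^{-\kappa_i\delta^{d_i}k}\big|\le C\delta^{1/4}\tag{10}
$$

for all $\delta>0$, all real $k\ge0$, and all starting points in $\mathcal B_i$ with $\phi_i>\delta$.

*Proof:* See the Appendix. ■

For small $\delta$, (10) shows that $\Pr[\tau_i(\delta)>C\delta^{-d_i}]\le1/2$ from every point of $\mathcal B_i$. The Markov property then gives, uniformly on $\mathcal B_i$,

$$
\Pr[\tau_i(\delta)>lC\delta^{-d_i}]\le2^{-l},\qquad l=1,2,\dots\tag{11}
$$

A nonoptimal route is optimal in the network that consists of itself alone. Apply (11) in that network, with a fixed small $\delta$ such that $\gamma_i+\epsilon\delta<P$. It follows that the solo time $\tau_i^-$ needed to reach $g_i<P$ has geometric tails, uniformly on $\mathcal B_i$. In the original network, $\tau_i(\delta)\le\tau_i^-$ for every $\delta>0$.

*Proof (Result (i) of Theorem 1):* An optimal route always has $g_i\ge P$. A nonoptimal route is therefore served at most $\tau_i^-$ times.

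For an optimal route and large $l$, (10) and (11) show that

$$l^{-2}2^{ld_i}<\tau_i(2^{-l})\le Cl\,2^{ld_i}$$

except with probability $O(l^{-2})$. By the Borel–Cantelli lemma, almost surely $\tau_i(2^{-l})=2^{ld_i+o(l)}$, and hence $\sigma(2^{-l})=2^{ld^*+o(l)}$. For $\sigma(2^{-l})\le t<\sigma(2^{-l-1})$, Lemma 2 places $T_i(t)$ between $\tau_i(2^{-l})$ and $\tau_i(2^{-l-1})$. This yields (5). ■

### A. Static Channels

Without fading, Theorem 3 is unavailable. Ergodicity alone is enough to prevent convergence.

**Lemma 4:** Let $\psi$ be an ergodic measure preserving map of a probability space $(\Omega,\pi)$. Let $A_1\supset A_2\supset\cdots$ satisfy $0<\pi(A_l)\to0$, and let $\varrho_l(\omega)$ be the first $k\ge0$ with $\psi^k\omega\in A_l$. For independent $\omega_1,\dots,\omega_n$ with law $\pi$,

$$
\limsup_{l\to\infty}\frac{\varrho_l(\omega_1)}{\sum_i\varrho_l(\omega_i)}=1\quad\text{a.s.}\tag{12}
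$$

*Proof:* By ergodicity, $\varrho_l$ is almost surely finite. It increases to infinity because $\pi(\varrho_l\le k)\le(k+1)\pi(A_l)$. Hence $\varrho_l(\psi\omega)=\varrho_l(\omega)-1$ for large $l$. The left side of (12) is thus invariant under $\psi$ in each coordinate separately, and so it is almost surely constant.

The probabilities $\pi(\varrho_l=k)$ are nonincreasing in $k$, since $\{\varrho_l=k+1\}\subset\psi^{-1}\{\varrho_l=k\}$. Let $q$ be a median of $\varrho_l$, with $l$ large enough that $q\ge1$, and let $0<\eta<1$. Then $\pi(\varrho_l\ge q)\ge1/2$ and $\pi(\varrho_l\le\eta q)\ge\eta/4$.

For every large $l$, the ratio in (12) is therefore at least $1/(1+n\eta)$ with probability at least $(\eta/4)^{n-1}/2$. So this happens infinitely often with positive probability, and the constant is at least $1/(1+n\eta)$. Let $\eta\to0$. ■

*Proof (Theorem 2):* For (i), note that $S_j(k)=z_j+r_jk$. Let $\Omega=\prod_{j=1}^d\mathbb R/r_j\mathbb Z$ with Haar measure, and let $\psi\omega=\omega-r_0\mathbf 1$. This rotation is ergodic because $1,r_0/r_1,\dots,r_0/r_d$ are rationally independent. Let $A_l$ be the image of $\mathcal K/l$ in $\Omega$, and let $\omega$ be the image of $(z_1,\dots,z_d)$.

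By (9), a $(1/l)$-balanced vector must have $\psi^{k_0}\omega\in A_l$. Conversely, if $\psi^{k_0}\omega\in A_l$ and $k_0$ is large, the corresponding integers $k_j$ are nonnegative and form a balanced vector. For almost every $\omega$, Lemma 3 thus gives $\tau(1/l)=r_0\varrho_l(\omega)/\gamma+O(1)$.

The map from $\boldsymbol\lambda_i(0)$ to $\omega_i$ pulls null sets back to null sets. Lemmas 2 and 4 now give $\limsup_t\theta_i(t)=1$ for every $i$. Since $n\ge2$, the lower limits are 0.

For (ii), all routes have the same solo sequence. Put $y[k]=(\lambda[k]-\lambda^*)/\epsilon$, so that $\phi=\max(-r_0y,r_1y)$. A step adds $r_0$ if $y<0$ and subtracts $r_1$ if $y>0$. By hypothesis, $y$ never vanishes. From some time $k_*$ on, it stays in $(-r_1,r_0)$ and rotates by $r_0$ modulo $r_0+r_1$. This orbit is dense, so $\phi$ has infinitely many strict lower records.

There are infinitely many reduced fractions $p/q$ within $1/(2q^2)$ of $r_0/(r_0+r_1)$. For such $q$, any $q$ consecutive orbit points cut the circle into arcs of relative length strictly between $1/(2q)$ and $3/(2q)$. The records during $[k_*+q,k_*+2q)$ all lie in one sublevel arc of $\phi$ that contains no point visited during $[k_*,k_*+q)$. There are consequently at most three of them. So some consecutive record times $k<k'$ satisfy $k<k_*+2q$ and $k'-k\ge q/4$. Over consecutive record times, it follows that $\limsup k'/k\ge9/8$.

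By Lemma 2, every share equals $1/n$ at time $nk$. Route 1 wins ties and is then served until its count reaches $k'$, when its share is $k'/(k'+(n-1)k)$. Hence

$$\limsup_t\theta_1(t)\ge\frac{9}{8n+1}>\frac1n\ge\liminf_t\theta_1(t),$$

and Lemma 1 completes the proof. ■

*Remark 3:* Lemmas 2 and 4 do not use the relay structure. Consider any dual function $\max_ig_i(\boldsymbol\lambda_i)$ for which only a maximizing block is updated. Suppose that the solo dual values are independent copies of a stationary ergodic sequence, bounded below and with no atom at its essential infimum. Then every block's share almost surely has upper limit 1.

## IV. Limit Law

We return to the hypotheses of Theorem 1 and write $d=d^*$. For leading routes, $1/\kappa_i$ is proportional to $R_i$. Lemma 2 and Theorem 3 therefore give the law (4) at the random times $\sigma(\delta)$. We need it at deterministic times, and uniformly in the starting point.

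**Proposition 1:** Along any sequence of horizons $t$ and starting points in $\prod_i\mathcal B_i$ for which $t\min_{i\in\mathcal L}\phi_i(\boldsymbol\lambda_i(0))^d\to\infty$, we have $\boldsymbol\theta(t)\Rightarrow\boldsymbol\Theta$.

*Proof:* The gaps are bounded on $\mathcal B_i$, so $t\to\infty$. Fix $\alpha_i>0$ for $i\in\mathcal L$, with $\alpha:=\sum_i\alpha_i<1$, and put $k_i=\lfloor\alpha_it\rfloor$. Let $\sigma^*$ be the first time at which $T_i>k_i$ for all $i\in\mathcal L$. Then

$$
\Pr[\theta_i(t)>\alpha_i\text{ for all }i\in\mathcal L]=\Pr[\sigma^*\le t].\tag{13}
$$

The best gaps $M_i=\min_{k\le k_i}\phi_i(\boldsymbol\lambda_i[k])$, $i\in\mathcal L$, are independent. By (10), for $v>0$,

$$\Pr[tM_i^d>v]=\Pr\big[\tau_i((v/t)^{1/d})>k_i\big]\to e^{-\kappa_i\alpha_iv}.$$

With probability tending to 1, the minimum $m=\min_iM_i$ is therefore positive and attained by a unique route $J$. We work on this event. Moreover, $(J,tm^d)\Rightarrow(J_\infty,V)$, where $V=\min_iE_i/(\kappa_i\alpha_i)$ and $J_\infty$ attains this minimum.

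Put $m'=(1-1/t)m$. At time $\sigma(m)$, Lemma 2 gives $T_J\le k_J$, while all other leading routes have $T_i>k_i$. At time $\sigma(m')$ it gives $T_J>k_J$. Hence $\sigma^*$ is the time at which $T_J$ reaches $k_J+1$, and it lies between $\sigma(m)$ and $\sigma(m')$. This yields

$$
k_J+1+\sum_{i\ne J}\tau_i(m)\le\sigma^*\le k_J+1+\sum_{i\ne J}\tau_i(m').\tag{14}
$$

Condition on the solo sequences of the leading routes up to the times $k_i$. This fixes $J$ and $m$, and the remaining evolutions are independent. For leading $i\ne J$, the gap at time $k_i$ exceeds $m$, so (10) gives

$$\Pr\big[\tau_i(m)-k_i>st\mid\cdot\,\big]=e^{-\kappa_itm^ds}+O(m^{1/4}),\qquad s\ge0.$$

The same holds with $m'$ in place of $m$. Routes outside $\mathcal L$ contribute $o(t)$ in probability to (14). For optimal ones this follows from (11), since $m'$ is of order $t^{-1/d}$ and $d_i<d$. For the others it follows from $\tau_i(m')\le\tau_i^-$.

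After division by $t$, both sides of (14) thus have the same limit law:

$$
\frac{\sigma^*}{t}\Rightarrow\alpha+\sum_{i\in\mathcal L\setminus\{J_\infty\}}\frac{E_i'}{\kappa_iV},\tag{15}
$$

where the $E_i'$ are unit exponentials independent of each other and of $(J_\infty,V)$.

By lack of memory, we may realize these variables through $E_i/\kappa_i=\alpha_iV+E_i'/\kappa_i$ for $i\ne J_\infty$. For $i=J_\infty$ we have $E_i/\kappa_i=\alpha_iV$. The right side of (15) then equals

$$\frac1V\sum_{i\in\mathcal L}\frac{E_i}{\kappa_i}=\max_{i\in\mathcal L}\frac{\alpha_i}{\Theta_i}.$$

This variable has no atom at 1, so (13) converges to $\Pr[\Theta_i>\alpha_i\text{ for all }i\in\mathcal L]$. When $\alpha\ge1$, both probabilities vanish. Since $\Theta_i>0$ on $\mathcal L$, these joint survival probabilities determine the limit of the leading shares. That limit sums to 1, so the other shares tend to 0. ■

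*Proof (Result (ii) of Theorem 1):* Apply Proposition 1 to the fixed starting point, and then Lemma 1. ■

### A. Almost Sure Logarithmic Averages

Proposition 1 says that the network forgets its state at time $s$ after a large multiple of $s$ slots, unless some gap is much smaller than $s^{-1/d}$. We show that this exception is rare on a logarithmic time scale, and then use a martingale law of large numbers.

*Proof (Result (iii) of Theorem 1):* Let $F$ be a Lipschitz function of the shares with $|F|\le1$ and $\mathbb EF(\boldsymbol\Theta)=0$. Put

$$\xi_l=\sum_{2^l<t\le2^{l+1}}\frac{F(\boldsymbol\theta(t))}{t},\qquad\text{so that }|\xi_l|\le1.$$

We first prove that $N^{-1}\sum_{l<N}\xi_l\to0$ almost surely.

Fix $\eta>0$ and let $\delta_l=(\eta2^{-l})^{1/d}$. For $i\in\mathcal L$, consider the events $A_{il}=\{\tau_i(\delta_l)>2^l\}$. For large $l$ and $l'>l$, (10) and the Markov property give

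$$\Pr[A_{il}]=e^{-\kappa_i\eta}+O(\delta_l^{1/4}),\qquad\Pr[A_{il'}\mid A_{il}]=e^{-\kappa_i\eta(1-2^{l-l'})}+O(\delta_{l'}^{1/4}).$$

The indicators of these events therefore have covariances $O(2^{-(l'-l)/(4d)})$, and the sum of the first $N$ has variance $O(N)$. By Chebyshev's inequality and the Borel–Cantelli lemma along the squares, $A_{il}$ almost surely occurs with frequency $e^{-\kappa_i\eta}$.

Let $\mathcal F_l$ be the history of the first $2^l$ slots of the network. Let $B_l\in\mathcal F_l$ be the event that $\phi_i(\boldsymbol\lambda_i(2^l))>\delta_l$ for all $i\in\mathcal L$. Since $T_i(2^l)\le2^l$, we have $B_l\supset\bigcap_iA_{il}$. Almost surely, then, $B_l$ fails with upper frequency at most $\eta\sum_{i\in\mathcal L}\kappa_i$.

Let $b$ be an integer and $t>2^{l+b}$. Deleting the first $2^l$ slots changes each share by at most $2^{-b}$, and $(t-2^l)\delta_l^d\ge\eta(2^b-1)$. Apply Proposition 1 to the process restarted at time $2^l$. If $b$ is large enough, depending on $\eta$ and $F$ but not on $l$, we obtain

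$$
\big|\mathbb E[\xi_{l+b}\mid\mathcal F_l]\big|\le\eta\quad\text{on }B_l.\tag{16}
$$

The variable $\xi_{l+b}-\mathbb E[\xi_{l+b}\mid\mathcal F_l]$ is measurable with respect to $\mathcal F_{l+b+1}$. Along each residue class of $l$ modulo $b+1$, these variables are bounded martingale differences, so their averages tend to 0 almost surely. Together with (16), this gives

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{l<N}\xi_l\Big|\le\eta+\eta\sum_{i\in\mathcal L}\kappa_i\quad\text{a.s.}$$

Let $\eta\to0$ along a sequence.

After centering and scaling, this applies to a countable dense family of Lipschitz functions. The logarithmic empirical distribution of $\boldsymbol\theta(t)$ therefore converges almost surely to the law of $\boldsymbol\Theta$. Lemma 1 turns this into (6).

The support of $\boldsymbol\Theta$ is the whole simplex on $\mathcal L$, so every point of that simplex is a limit point of $\boldsymbol\theta(t)$. By (5) there are no others. Lemma 1 transfers this conclusion to $\bar{\mathbf x}(t)$. ■

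## V. Conclusion

Bounded multipliers, i.i.d. states and strict feasibility do not ensure that the time averages of ESO converge. In the parallel relay networks of Theorem 1, the algorithm keeps only the longest optimal routes. When there are several, it moves traffic among them forever, with shares that follow (4) in distribution and in logarithmic average. General guarantees for ESO should therefore be phrased through limit points, as in [4], or should include a recurrence hypothesis. The corresponding classification for networks whose optimal routes share relays remains open.

## Appendix: Waiting Time for a Small Dual Gap

We drop the route index. All constants are uniform over starting points in $\mathcal B$.

Let $u_j$ be the renewal density for increments $r_jh_j$, so that $\int_Iu_j$ is the expected number of nonempty partial sums in a set $I$. It is bounded, because the increments have a bounded density and lie in a compact subset of $(0,\infty)$.

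We use Stone's decomposition [16], [17, Ch. VII, Sec. 2]. For positive increments with a density, mean $\mu$ and a finite exponential moment, the renewal measure is the sum of a finite measure and a measure with density $1/\mu+O(e^{-cs})$ for some $c>0$. Consequently,

$$
\sup_su_j(s)<\infty,\qquad\int_0^\infty|u_j(s)-1/r_j|\,ds<\infty.\tag{17}
$$

*Proof (Theorem 3):* By enlarging $C$, we may assume that $\delta$ is small. In particular, we assume $\delta\mathcal K\subset[-\eta,\eta]^d$, where $4\eta<\min(1,h_-\min_jr_j)$.

Two distinct balanced vectors then differ in every coordinate. Indeed, if they shared one, their points on each walk would be within $4\eta$ of each other, which is less than one increment.

Call $S_0(k_0)$ the *location* of $\mathbf k$, and let $Z$ be the smallest location of a balanced vector. Put

$$\rho:=\frac{\operatorname{vol}(\delta\mathcal K)}{\prod_jr_j}=\frac{\kappa\delta^d}{\gamma}.$$

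We show that $Z$ is nearly exponential with rate $\rho$, and then convert locations into slots.

*Blocks.* Fix a constant $G\ge1+\max(h_+r_{\max},\max_j|z_j|)$ and let $L=\delta^{-d/2}$. For $l\ge0$, let $N_l$ count the balanced vectors located in $I_l=(lL+G,\ (l+1)L-1]$. Let $\mathcal G_l$ be generated by the walks, each stopped at its first value $a_j$ above $lL$.

We have $a_j\le lL+G-1$. All points of a vector counted by $N_l$ lie in $(lL+G-1,\ (l+1)L)$. Thus $N_l$ is $\mathcal G_{l+1}$-measurable and involves only points after the $a_j$. With $y_0:=0$, independence of the walks gives

$$
\mathbb E[N_l\mid\mathcal G_l]=\int_{\delta\mathcal K}\int_{I_l}\prod_{j=0}^du_j(s+y_j-a_j)\,ds\,d\mathbf y=\rho L+O(\delta^d).\tag{18}
$$

The last step uses (17) and the bound $|\prod_ju_j-\prod_j1/r_j|\le C\sum_j|u_j-1/r_j|$.

The intensity of pairs of points $s<s'$ of walk $j$ is $u_j(s-a_j)u_j(s'-s)\le C$. Distinct balanced vectors use distinct points on every walk, so

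$$\mathbb E[N_l(N_l-1)\mid\mathcal G_l]\le C(\delta^dL)^2=C\delta^d.$$

Combining this with (18) gives $\Pr[N_l\ge1\mid\mathcal G_l]=\rho L(1+O(\delta^{d/2}))$. Since $\rho L=O(\delta^{d/2})$, successive conditioning yields, uniformly in $l$,

$$
\Pr[N_0=\dots=N_{l-1}=0]=\exp\!\big(-l\rho L(1+O(\delta^{d/2}))\big)=e^{-l\rho L}+O(\delta^{d/2}).\tag{19}
$$

*Vectors outside the blocks.* The vector $\mathbf 0$ is not balanced, because the initial gap exceeds $\delta$. Consider any other balanced vector with some $k_j=0$. All its counts are bounded by a constant, and it requires some $S_{j'}(k_{j'})$ with $k_{j'}\ge1$ to be within $C\delta$ of $z_j$. These sums have bounded densities, so such a vector exists with probability $O(\delta)$.

By (17), the expected number of balanced vectors with all $k_j\ge1$ and location in a set $I$ is at most $C\delta^d|I|$. Let $0\le a\le\delta^{-d-1/4}$ and $l=\lfloor a/L\rfloor$. The part of $[0,a]$ outside $I_0,\dots,I_{l-1}$ has length at most $(G+1)a/L+L$. It therefore contains the location of a balanced vector with probability $O(\delta^{d/2-1/4}+\delta)=O(\delta^{1/4})$. Together with (19), this gives

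$$
\Pr[Z>a]=e^{-\rho a}+O(\delta^{1/4}).\tag{20}
$$

By monotonicity, (20) extends to all $a\ge0$.

*From locations to slots.* Except with probability $O(\delta^{1/4})$, we have $Z\le\delta^{-d-1/4}$. By Lemma 3, the smallest balanced vector then satisfies

$$\tau(\delta)=\sum_jk_j,\qquad|S_j(k_j)-Z|\le1,\qquad k_j\le C\delta^{-d-1/4}.$$

Kolmogorov's maximal inequality shows that $|S_j(k)-z_j-r_jk|\le\delta^{-d+1/4}$ for all $j$ and all $k\le C\delta^{-d-1/4}$, except with probability $O(\delta^{d-3/4})=O(\delta^{1/4})$. Outside these exceptional events,

$$\tau(\delta)=Z/\gamma+O(\delta^{-d+1/4}).$$

A shift of $a$ by $O(\delta^{-d+1/4})$ changes $e^{-\rho a}$ by $O(\delta^{1/4})$. Since $\rho\gamma=\kappa\delta^d$, (10) follows from (20). ■
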